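# Square-Root and Cube-Root Bounds for Distributed Linear Quadratic Control with Edge-Dependent Gains

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper asks how much of the cost of distributed linear quadratic control is caused by using one common gain on all edges. For $N$ identical stabilizable agents on a connected undirected graph with Laplacian eigenratio $\kappa=\lambda_N/\lambda_2$, the design of Jiao, Trentelman and Camlibel guarantees a cost within a factor of order $\kappa$ of a centralized Riccati bound. We keep the feedback static, linear and diffusive, but let each gain depend on the edge and its direction. For a given initial state, we obtain the factor $O(\sqrt\kappa\log^7N)$ on every graph. Star graphs show that the exponent $1/2$ cannot be lowered. If a single law must serve all initial states, we obtain $O(\sqrt\kappa\log^5N)$ on every tree. For exponentially unstable agents, the worst-case cost of such a law on the unit ball is at least of order $\lambda_2^{-1/3}$ on every graph. Finally, an example of bounded degree attains this bound: its optimal worst-case cost is $\Theta(\kappa^{1/3})$, against $\Theta(\kappa)$ for a common gain.

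**Index Terms.** Distributed control, linear quadratic optimal control, consensus, asymmetric gains, fundamental limitations.

## I. Introduction

In this paper, we investigate how far the known cost guarantees for distributed linear quadratic control can be improved without giving the agents more information. Identical linear agents measure their state differences with their neighbors in an undirected graph. They must reach consensus at a small quadratic cost. Jiao, Trentelman and Camlibel [1] solve a suboptimal version of this problem with a law $u=(L\otimes K)x$, where $L$ is the graph Laplacian. Relative to a centralized Riccati bound, their design loses a factor of about $\kappa/4$, where $\kappa$ is the ratio of the largest to the smallest nonzero eigenvalue of $L$. For unstable agents, a loss of this order is unavoidable with a common gain $K$. We therefore ask what can be achieved by arbitrary static diffusive laws on the same graph.

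Closest to [1] is the work of Zhang and Hu [2]. They bound the control energy of a Riccati design by a quantity linear in the eigenratio, and minimize that ratio over symmetric edge weights. Another suboptimal design is given in [3]. Limitations of local feedback are established in [4] for spatially invariant laws, and in [5] for gains that stay fixed as the network grows.

It is also known that asymmetry can help. In [6], asymmetric weights give a size-independent convergence rate on lattices. In [7], asymmetric gains improve the $\mathcal H_2$ scaling of one-dimensional formations. Gains that grow along a platoon appear in [8], and protocols on a directed spanning tree are studied in [9]. These works do not bound the cost for unstable agents on general graphs from a prescribed or worst-case initial state. The difficulty there is that the initial error of one agent is passed to every agent that depends on it.

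The contributions of this paper are as follows.

1. For every connected graph and every given initial state, we replace the factor of order $\kappa$ by $O(\sqrt\kappa\log^7N)$. One randomized law achieves this in expectation for every initial state (Theorem 6).
2. For a scalar unstable agent on a star, with only the center displaced, we determine the optimal cost to within an additive constant. It is $\frac12\sqrt\kappa+O(1)$, so the exponent above is optimal (Theorem 9).
3. On every tree, one deterministic law achieves the factor $O(\sqrt\kappa\log^5N)$ for all initial states (Theorem 8). We do not prove this for general graphs.
4. For every exponentially unstable agent, the worst-case cost on graphs of bounded degree is at least of order $\kappa^{1/3}$. This order is attained on a suitable family (Theorems 10 and 12).

Section II formulates the problems. Section III reduces the design to scalar networks and treats trees of followers. Section IV contains the design methods, and Section V the lower bounds. Section VI presents the extremal example, and Section VII concludes.

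## II. Notation and Problem Formulation

### A. Notation

The graph $\mathscr G$ is simple, undirected and connected, with $N\ge2$ nodes, diameter $D$ and neighbor sets $\mathscr N_i$. Its Laplacian $L$ has eigenvalues $0<\lambda_2\le\dots\le\lambda_N$. Every degree is at most $\lambda_N$. We put
$$\kappa=\lambda_N/\lambda_2,\qquad \nu=1+\lfloor\log_2N\rfloor,\qquad \Pi=I_N-\tfrac1N\mathbf 1\mathbf 1^\top .$$
Note that $\nu\geq\ln(2N)$.

In a rooted tree, $v^-$ is the parent of $v$, and $f_v$ is the number of nodes in the subtree of $v$, including $v$. The *root path* of $v$ consists of $v$ and its ancestors, with the root omitted.

The Euclidean and spectral norms are written $|\cdot|$. For a signal $g$, we write $\hat g$ for its Laplace transform and define
$$\|g\|_2^2=\int_0^\infty|g|^2\,dt,\qquad \|g\|^2=\int_0^\infty e^t|g|^2\,dt .$$
Unless stated otherwise, $C$ is an absolute constant that may change from line to line.

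### B. Problem Formulation

The agents are
$$\dot x_i=Ax_i+Bu_i,\qquad x_i(0)=x_{i0}\in\mathbb R^n,\qquad i=1,\dots,N, \tag{1}$$
with $(A,B)$ stabilizable. As in [1], the cost is
$$J=\int_0^\infty x^\top(L\otimes Q)x+u^\top(I_N\otimes R)u\;dt,\qquad Q\ge0,\ R>0 . \tag{2}$$
We admit all static diffusive laws
$$u_i=\sum_{j\in\mathscr N_i}K_{ij}(x_i-x_j), \tag{3}$$
written $u=\mathcal Kx$. No symmetry or sign condition is imposed on the real matrices $K_{ij}$. The laws of [1] are those with $K_{ij}=K$.

**Definition 1.** The law (3) *reaches consensus* if $(\Pi\otimes I_n)x(t)\to0$ for every initial state.

Since $(\Pi\otimes I_n)x$ obeys an autonomous linear system, this convergence is exponential.

By stabilizability, there exists $P>0$ with
$$A^\top P+PA-PBR^{-1}B^\top P+\lambda_NQ<0 . \tag{4}$$
We fix any such $P$ and take as our benchmark
$$V(x_0)=x_0^\top(\Pi\otimes P)x_0 .$$
This bounds the cost of the centralized law $u=-(\Pi\otimes R^{-1}B^\top P)x$.

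**Problem 1.** Given $x_0$, find a law (3) that reaches consensus and satisfies $J\le\rho V(x_0)$, with $\rho$ small.

**Problem 2.** Find one law (3) that reaches consensus and satisfies $J\le\rho V(x_0)$ for all $x_0$, with $\rho$ small.

Such a law meets the requirement $J<\gamma$ of [1] whenever $\rho V(x_0)<\gamma$.

**Remark 2.** Let $\rho_0=(1+\kappa)^2/(4\kappa)$. With the best coupling parameter, the Riccati inequality of [1, Theorem 10] is (4) with its quadratic term divided by $\rho_0$. It is solved by $\rho_0P$, so [1] solves both problems with $\rho=\rho_0$. If $Q=0$, all its positive definite solutions have this form. If $Q\ne0$, it may have smaller solutions, and one can keep the better of that design and ours.

For the scalar agent
$$A=\tfrac12,\qquad B=R=1,\qquad Q=0, \tag{5}$$
inequality (4) reads $P>1$. A common gain $K=-k$ reaches consensus only if $k\lambda_2>1/2$. From a unit eigenvector for $\lambda_N$, its cost is $(k\lambda_N)^2/(2k\lambda_N-1)>\kappa/4$.

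## III. Suboptimal Control for Scalar Networks

In this section, we first show that it suffices to design a network of single integrators under an exponentially weighted cost. We then carry out this design for trees of followers.

### A. From scalar networks to general agents

Let $W\in\mathbb R^{N\times N}$ satisfy $W_{ij}=0$ for all nonadjacent $i\ne j$. We call $W$ *admissible* if $\ker W=\operatorname{span}\mathbf 1$ and every solution of $\dot y=-Wy$ has $\|\dot y\|<\infty$. Its *cost matrix* $H\geq0$ is defined by $\|\dot y\|^2=y(0)^\top Hy(0)$.

**Lemma 3.** *If $W$ is admissible, then $u=-(W\otimes R^{-1}B^\top P)x$ is of the form (3), reaches consensus, and satisfies $J\le x_0^\top(H\otimes P)x_0$.*

*Proof.* The form (3) follows from $W\mathbf 1=0$. Differentiating $e^ty(t)^\top Hy(t)=\int_t^\infty e^\tau|\dot y|^2d\tau$ at $t=0$ gives
$$HW+W^\top H=H+W^\top W .$$
Hence $H^2-H=(H-W)^\top(H-W)\ge0$, so every nonzero eigenvalue of $H$ is at least $1$. Since $\ker H=\ker W$, we obtain $H\ge\Pi\ge L/\lambda_N$. By (4), there is $\epsilon>0$ such that
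$$\begin{aligned}\frac d{dt}x^\top(H\otimes P)x&=x^\top\big(H\otimes(A^\top P+PA-PBR^{-1}B^\top P)\big)x-u^\top(I_N\otimes R)u\\&\le-x^\top(L\otimes Q)x-u^\top(I_N\otimes R)u-\epsilon\,x^\top(H\otimes P)x .\end{aligned}$$
This proves consensus, and integration gives the cost bound. ∎

### B. Suboptimal design for trees of followers

Let $T$ be a rooted tree with at most $N$ nodes, and consider
$$\dot y_v=r_v(y_{v^-}-y_v),\qquad v\in T. \tag{6}$$
At the top node of $T$, the signal $y_{v^-}$ is an external input $w$. We will choose rates $r_v>0$ such that
$$\sum_{v\in\mathcal P}1/r_v\le\tfrac12\quad\text{for every downward path }\mathcal P. \tag{7}$$
Then $\prod_{\mathcal P}(1-1/r_v)\ge1/2$. For $s=-\frac12+\mathrm i\omega$, we have $|r+s|^2\ge r^2(1-1/r)(1+|s|^2/r^2)$. Therefore
$$\Big|\prod_{v\in\mathcal P}\frac{r_v}{r_v+s}\Big|^2\le2\prod_{v\in\mathcal P}\Big(1+\frac{|s|^2}{r_v^2}\Big)^{-1}. \tag{8}$$
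We use (8) together with Parseval's identity $\|g\|^2=\frac1{2\pi}\int|\hat g(-\frac12+\mathrm i\omega)|^2d\omega$. For instance, since $\|e^{-t}\|=1$,
$$y(0)=0,\quad w=1-e^{-t}\quad\Longrightarrow\quad\|\dot y_v\|^2\le2\ \text{ for all }v. \tag{9}$$

Condition (7) calls for fast nodes, but fast nodes pass on the transients of their ancestors. The next lemma balances these two effects. Its decomposition by subtree size is a variant of the heavy-path decomposition [10].

**Lemma 4.** *Suppose every downward path in $T$ has at most $h$ nodes. There exist rates satisfying (7) such that, for every $y(0)$, every constant $\bar w$ and every input $w$ with $\|w-\bar w\|<\infty$,*
$$\|\dot y\|^2\le C\nu^5\Big[\,|T|\big(\bar w^2+\|w-\bar w\|^2\big)+\sum_{v\in T}\big(h+\sqrt{f_v}\big)\,y_v(0)^2\Big].$$

*Proof. Choice of rates.* Classify the nodes by the power of two $F$ for which $F\le f_v<2F$. A node has at most one child in its own class. Thus each class splits into downward paths, which we call chains. A chain of class $F$ has $\ell\le\min\{h,F\}$ nodes.

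There are at most $\nu$ classes, and different chains of one class head disjoint subtrees. Consequently,
$$\sum F\le\nu f\quad\text{over the chains contained in any subtree with }f\text{ nodes}. \tag{10}$$

For each chain put $k=\lceil F/(h+\sqrt F)\rceil$. Then
$$k\le2\sqrt F,\qquad k(k+\ell)\le6F,\qquad F/k\le h+\sqrt F. \tag{11}$$
Starting at the top, cut the chain into segments of nominal lengths $m=k,2k,4k,\dots$, of which the last may be incomplete. There are at most $\nu$ segments, and each has $m\le k+\ell$.

Give every node of a segment the rate $\Lambda m$, where $\Lambda=2\nu^2$. A downward path meets at most $\nu^2$ segments, each contributing at most $1/\Lambda$ to (7). Hence (7) holds.

*Response to an input.* Suppose a signal $g$ drives a subtree that is initially at rest. Inside this subtree, consider the part of a chain that runs from the start of a segment of nominal length $m$ to the end of the chain. Put $r=\Lambda m$ and $\theta=1+|s|^2/r^2$.

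By (8), the squared gain from $g$ to $\dot y$ at the $j$-th node of this part is at most $2|s|^2\theta^{-\min\{j,m\}}$. Moreover,
$$\sum_{j\ge1}|s|^2\theta^{-j}=r^2,\qquad |s|^2\theta^{-m}\le r^2/m .$$
The contribution of this part to $\|\dot y\|^2$ is therefore at most
$$2\Lambda^2m(m+\ell)\|g\|^2 . \tag{12}$$
For an entire chain, this is at most $12\Lambda^2F\|g\|^2$ by (11). By (10), an input $g$ at the top of $T$ costs at most $48\nu^5|T|\,\|g\|^2$.

Now write $w=\bar w(1-e^{-t})+g$, so that $\|g\|\le\|w-\bar w\|+|\bar w|$. Together with (9), this proves the lemma when $y(0)=0$.

*Response to an initial state.* Let $w=0$, and let $y(0)$ be supported on one segment, with rate $r=\Lambda m$. Put $E=|y(0)|^2$. Number the nodes of the segment $1,2,\dots$ from the top, and put $y_0=0$. Integrating
$$\frac d{dt}\big(e^ty_j^2\big)=e^t\Big[y_j^2+r\big(y_{j-1}^2-y_j^2\big)-\dot y_j^2/r\Big]$$
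gives
$$(1-1/r)\|y_j\|^2+\|\dot y_j\|^2/r^2=\|y_{j-1}\|^2+y_j(0)^2/r .$$
Multiply by $(1-1/r)^{j-1}$ and sum over an initial range of $j$. The sum telescopes, and all powers of $1-1/r$ that occur are at least $1/2$. On the segment we thus have
$$\|y_j\|^2\le2E/r,\qquad \sum_j\|\dot y_j\|^2\le2rE .$$

The remainder of the chain, if any, starts with a segment of nominal length $2m$. This remainder, and each other chain below the segment, is driven through a single node of the segment. All of them lie in a subtree with fewer than $2F$ nodes. By (10)–(12), the total cost is at most
$$2\Lambda mE+\frac{2E}{\Lambda m}\Big[4\Lambda^2m(2m+\ell)+24\Lambda^2\nu F\Big]\le C\nu^3\big(h+\sqrt F\big)E .$$

Finally, decompose a general $y(0)$ into segments. Each node is affected by at most $\nu^2$ of them, so the Cauchy–Schwarz inequality costs a further factor $\nu^2$. Adding the response to $w$ completes the proof. ∎

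## IV. Suboptimal Control Design for Linear Multi-Agent Systems

### A. Design for a given initial state

In view of Lemma 4, we need a shallow spanning tree in which agents with large initial errors have few descendants. The following lemma provides one. Its proof bounds displacement by entropy production, an idea that goes back to Nash [11].

**Lemma 5.** *Let $\sigma_v\ge0$ and $\sum_v\sigma_v=N$. Then $\mathscr G$ has a spanning tree with root $o$ and depth $h$ such that*
$$\sigma_o\le2,\qquad h\le28\nu^2\sqrt\kappa,\qquad \sum_{v\ne o}\sigma_vf_v\le168\,\nu\kappa N .$$

*Proof.* Put $\tau=\nu\kappa$ and $b=\nu\sqrt\kappa$. Let $p^i(t)$ be the $i$-th column of the doubly stochastic matrix $e^{-tL/\lambda_N}$. Since $|p^i(\tau)-\mathbf 1/N|\le e^{-\nu}\le1/(2N)$, we have
$$p^i(\tau)\le3p^{i'}(\tau)\quad\text{entrywise, for all }i,i'. \tag{13}$$
For an edge $e=\{v,v'\}$, define
$$\varphi^i_e=\frac1{\lambda_N}\int_0^\tau|p^i_v-p^i_{v'}|\,dt,\qquad \sigma_e=\sigma_v+\sigma_{v'} .$$

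Write $p=p^i$. The entropy $\mathcal S=-\sum_vp_v\ln p_v$ lies in $[0,\ln N]$. For $t>0$,
$$\dot{\mathcal S}=\frac1{\lambda_N}\sum_e(p_v-p_{v'})\ln\frac{p_v}{p_{v'}}\ge\frac1{\lambda_N}\sum_e\frac{(p_v-p_{v'})^2}{p_v+p_{v'}}\ge\Big(\frac1{\lambda_N}\sum_e|p_v-p_{v'}|\Big)^2 .$$
The last step uses Cauchy–Schwarz and $\sum_e(p_v+p_{v'})\le\lambda_N$. It follows that
$$\sum_e\varphi_e^i\le\sqrt{\tau\ln N}\le b .$$

Next, $\sum_i\varphi^i_e\le2\tau/\lambda_N$ and $\sum_e\sigma_e\le\lambda_NN$. Hence the numbers $a_i=\tau+\sum_e\varphi_e^i\sigma_e$ satisfy $\sum_ia_i\le3\tau N$. By averaging, there is a node $o$ with $\sigma_o+a_o/(3\tau)\le2$.

For $j=1,\dots,\nu+2$, give each edge the length $1/b+\sigma_e/(2^j\tau)$, and let $d^j$ be the vector of distances from $o$. Integrating the derivative of $(d^j)^\top p^i(t)$ gives
$$|d^j_i-(d^j)^\top p^i(\tau)|\le1+a_i/(2^j\tau).$$
For $i=o$, this yields $(d^j)^\top p^o(\tau)\le4$. Using (13), we conclude that
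$$a_i<2^j\tau\quad\Longrightarrow\quad d_i^j\le14 . \tag{14}$$

Build the tree in rounds, starting from $o$. In round $j$, every unattached node $i$ with $d^j_i\le14$ takes as its parent its predecessor on a shortest path from $o$, for the lengths of that round. By (14), all nodes are attached after $\nu+2$ rounds.

The part of a root path created in round $j$ has length at most $14$. It therefore has at most $14b$ edges, and their total weight $\sum\sigma_e$ is at most $14\cdot2^j\tau$. In particular, $h\le14b(\nu+2)\le28\nu^2\sqrt\kappa$.

Node $i$ is attached no later than the first round $j$ with $a_i<2^j\tau$, and for that round $2^j\tau\le2a_i$. The sum of $\sigma_v$ over its root path is thus at most $56a_i$. Summing over $i$ proves the last inequality. ∎

We can now solve Problem 1.

**Theorem 6.** *Consider the agents (1) with cost (2) on any connected graph. For a suitable absolute constant $C$, put*
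$$\rho=C\min\big\{\nu^7\sqrt\kappa,\ \nu^5(D+\sqrt N)\big\}.$$

*(i) For every $x_0$, there is a law (3) that reaches consensus and satisfies $J\le\rho V(x_0)$.*

*(ii) There is a probability distribution on laws (3) that reach consensus, independent of $x_0$, such that $\mathbb EJ\le\rho V(x_0)$ for every $x_0$.*

*Proof.* Take any spanning tree with root $o$ and depth $h$. Put $\dot y_o=0$, and apply Lemma 4 to each branch at $o$ with $w=\bar w=y_o(0)$. This defines an admissible $W$ with
$$H\le C\nu^5\operatorname{diag}(\delta_v),\qquad \delta_o=N,\qquad \delta_v=h+\sqrt{f_v}\quad(v\ne o).$$
Let $\bar x_0$ be the mean of the initial states, and put $\sigma_v=(x_{v0}-\bar x_0)^\top P(x_{v0}-\bar x_0)$. Then $\sum_v\sigma_v=V(x_0)$. Since $H\mathbf 1=0$, Lemma 3 gives
$$J\le C\nu^5\sum_v\delta_v\sigma_v . \tag{15}$$

If $\sigma=0$, any tree will do. Otherwise, scale so that $\sum_v\sigma_v=N$. For the tree of Lemma 5,
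$$\sum_v\delta_v\sigma_v\le2N+hN+\Big(N\sum_{v\ne o}\sigma_vf_v\Big)^{1/2}\le C\nu^2\sqrt\kappa\,N .$$
For a breadth-first tree rooted at a minimizer of $\sigma$, the same sum is at most $(1+D+\sqrt N)N$. This proves (i).

These two estimates hold for every nonnegative vector $\sigma$ with sum $N$. By the minimax theorem for finite games, there is a distribution on rooted spanning trees with
$$\mathbb E\delta_v\le\min\{C\nu^2\sqrt\kappa,\ 1+D+\sqrt N\}\quad\text{for all }v.$$
Taking expectations in (15) proves (ii). ∎

**Remark 7.** The design needs one Riccati inequality of the dimension of a single agent, and each agent uses at most one neighbor. The matrix exponential appears only in the analysis: the tree can be found by running the shortest-path rounds from each candidate root. We have not optimized the logarithms. The bound $C\nu^7\sqrt\kappa$ improves on $\rho_0$ once $\kappa$ exceeds a constant multiple of $\log^{14}N$, as it does on large grids of any fixed dimension.

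### B. Design for all initial states

The laws above are sensitive to the initial state of the root, which is why $\delta_o=N$. On a tree, we remove this weakness by replacing the root with a group of about $N/\sqrt\kappa$ agents that average their states.

**Theorem 8.** *If $\mathscr G$ is a tree, there is a law (3) that reaches consensus and satisfies $J\le C\nu^5\sqrt\kappa\,V(x_0)$ for all $x_0$.*

*Proof.* Root the tree at a centroid $o$, so that every branch has at most $N/2$ nodes. Put $a=2/\lambda_2$ and $\beta=\sqrt{a\lambda_N}=\sqrt{2\kappa}$.

*Geometry.* Let $v\ne o$ have depth $d$, and let $\xi_i$ be the number of nodes common to the root paths of $i$ and $v$. Then $\xi^\top L\xi=d$. Since $\xi$ is supported on one branch, $|\Pi\xi|^2\ge|\xi|^2/2\ge f_vd^2/2$. Hence $f_vd\le a$.

Applied halfway down a deepest path, this shows that the depth satisfies $h\le2\sqrt a\le2\beta$. It also gives
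$$\sqrt{f_v}\le\beta,\qquad N-1\le\lambda_Na=\beta^2,\qquad \sum_{\text{root path}}f_v\le\nu a . \tag{16}$$

*The averaging group.* Give $o$ a supply of $\lceil N/\beta\rceil$ tokens. Each node that receives tokens keeps one and passes the rest to its children, giving at most $\lceil f_j/\beta\rceil$ to child $j$. This is possible because the children of $v$ satisfy $\sum_j\lceil f_j/\beta\rceil\ge\lceil f_v/\beta\rceil-1$.

The nodes that keep a token form a subtree $S$ with $|S|=\lceil N/\beta\rceil$. Let $s_v\le\lceil f_v/\beta\rceil$ denote its subtree sizes. If $s_v\ge2$, then $s_v\le2f_v/\beta$. At most one node of a root path in $S$ has $s_v=1$. By (16), the sum of $s_v$ along such a path is therefore at most
$$g:=1+2\nu a/\beta .$$

Let $L_S$ be the Laplacian of $S$. For positive weights $\mu_i$ on $S$ with subtree sums $M_v$,
$$\sum_{i\in S}\mu_i(y_i-y_o)^2\le\Big(\max_{\text{root paths}}\sum_vM_v\Big)\,y_S^\top L_Sy_S . \tag{17}$$
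Indeed, Cauchy–Schwarz along the root path of $i$ gives $(y_i-y_o)^2\le(\sum M_v)\sum(y_v-y_{v^-})^2/M_v$. Multiplying by $\mu_i$ and summing proves (17).

Let $b_i$ count the nodes of $\mathscr G$ whose nearest node in $S$ is $i$. The subtree sums of these weights are the $f_v$. Taking $\mu_i=1$ and $\mu_i=b_i$ in (17) gives
$$\sum_{i\in S}(y_i-y_o)^2\le g\,y_S^\top L_Sy_S,\qquad \sum_{i\in S}b_i(y_i-y_o)^2\le\nu a\,y_S^\top L_Sy_S . \tag{18}$$

*The control law.* Put $\dot y_S=-gL_Sy_S$, and use Lemma 4 on every subtree hanging from $S$. Let $|y(0)|\le1$. The mean $\bar y$ over $S$ is constant, and $N\bar y^2\le N/|S|\le\beta$.

By (18), each nonzero eigenvalue $\lambda$ of $gL_S$ is at least $1$, so $\|e^{-\lambda t}\|^2\le1/\lambda$. Also $|L_S|\le\min\{|S|,\lambda_N\}$. It follows that
$$\|\dot y_S\|^2\le g|L_S|\le|S|+2\nu\beta\le C\nu\beta,\qquad \int_0^\infty e^ty_S^\top L_Sy_S\,dt\le1/g .$$
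Since $|S|(y_o-\bar y)^2\le\sum_{i\in S}(y_i-y_o)^2$, the inequalities (18) now imply
$$\sum_{i\in S}b_i\|y_i-\bar y\|^2\le(2\nu a+2\beta g)/g\le3\beta .$$

By Lemma 4 with $\bar w=\bar y$, the followers together cost at most
$$C\nu^5\Big[N\bar y^2+\sum_{i\in S}b_i\|y_i-\bar y\|^2+3\beta\Big]\le C\nu^5\beta .$$
Thus $W$ is admissible and $H\le C\nu^5\beta I_N$. Since $H\mathbf 1=0$, also $H\le C\nu^5\beta\,\Pi$, and Lemma 3 finishes the proof. ∎

## V. Lower Bounds for Static Diffusive Control Laws

We first show that the square roots in Theorems 6 and 8 cannot be replaced by smaller powers, even if the gains are tuned to the exact initial state. The proof uses the classical link between stabilization energy and the sum of the unstable poles (see, e.g., [12]), which we derive in the form needed.

**Theorem 9.** *Consider the agent (5) on the star with $N\ge3$ nodes, for which $\kappa=N$. Let the center start at $1$ and all leaves at $0$. The infimum $J^*$ of the cost over all laws (3) that reach consensus satisfies*
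$$\tfrac12\sqrt{N-1}-1\le J^*\le\tfrac12\sqrt{N-1}.$$

*Proof.* Let $o$ be the center, $M=N-1$, and $z_i=x_o-x_i$. Every law (3) has $u_i=k_iz_i$ at leaf $i$, for some real $k_i$. Hence
$$\dot z_i=\tfrac12z_i+u_o-u_i=a_iz_i+u_o,\qquad a_i=\tfrac12-k_i,\qquad z_i(0)=1 .$$
Integrating the derivative of $z_i^2$ gives $1\le2\|z_i\|_2(\|u_o\|_2+\|u_i\|_2)$. Multiply by $|k_i|$ and sum over the leaves. With $U^2=\sum_{i\neq o}\|u_i\|_2^2$, we obtain
$$\sum_i|k_i|\le2\sqrt M\,U\|u_o\|_2+2U^2\le\sqrt M\,J+2U^2 . \tag{19}$$

The positive $a_i$ are distinct, since otherwise some difference $z_i-z_j$ would be an autonomous unstable mode. For each positive $a_i$, the decay of $z_i$ forces $\hat u_o(a_i)=-1$. Define $g$ by
$$\hat g(s)=\prod_{a_i>0}\frac{s-a_i}{s+a_i}-1 .$$
Then $g=\sum_{a_i>0}c_ie^{-a_it}$ for some coefficients $c_i$, and $\hat g(a_i)=-1$. Thus $g$ is the orthogonal projection of $u_o$ onto the span of these exponentials, and
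$$\|u_o\|_2^2\ge\|g\|_2^2=\sum_{a_i>0}c_i\hat g(a_i)=-g(0)=2\sum_{a_i>0}a_i\ge M-2\sum_i|k_i| .$$
Combining this with (19) gives $M\le(2\sqrt M+4)J$, which implies the lower bound.

For the upper bound, take $k_i=k>1/2$ and $u_o=-\frac1{2\sqrt M}\sum_iz_i$. This law reaches consensus. Its cost is $M(k^2+\frac14)/(2k-1+\sqrt M)$, which tends to $\frac12\sqrt M$ as $k\downarrow\frac12$. ∎

In this example $V(x_0)<P$, and $P$ can be arbitrarily close to $1$. By Remark 2, every common gain costs more than $(N-1)/4$.

Next, we give a lower bound for Problem 2 that holds on every graph. Its diameter term comes from a finite propagation speed argument in the spirit of Lieb and Robinson [13].

**Theorem 10.** *Suppose $A$ has an eigenvalue with positive real part. There is $c>0$, depending only on $A$, $B$ and $R$, with the following property. If a law (3) reaches consensus and satisfies $J\le\gamma|x_0|^2$ for all $x_0$, then*
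$$\gamma\ge c\,\max\big\{\lambda_2^{-1/3},\ D/\nu\big\}.$$

*Proof.* In this proof, constants may depend on $A$, $B$ and $R$. Rescaling the input, assume $R=I$. Write $\|u\|_2^2=x_0^\top Yx_0$, so that $0\le Y\le\gamma I$. The bound $\|u\|_2^2\le\gamma|x_0|^2$ then holds for complex initial states as well.

*Two preliminary estimates.* Let $Av=\alpha v$, with $|v|=1$ and $\operatorname{Re}\alpha>0$, and let $E$ be the spectral projector of $A$ for $\alpha$. The signal $\zeta=(\Pi\otimes E)x$ tends to zero, so
$$\zeta(t)=-\int_0^\infty(\Pi\otimes e^{-A\tau}EB)\,u(t+\tau)\,d\tau .$$
The kernel decays exponentially. Therefore
$$|\zeta(t)|\le C\sqrt\gamma\,|x_0|\qquad(t\ge0). \tag{20}$$
Taking $t=0$ and $x_0=\xi\otimes v$, with $0\neq\xi\perp\mathbf 1$, shows that $\gamma\ge c$.

Put $\mathcal A=I_N\otimes A$ and $\mathcal B=I_N\otimes B$. The Lyapunov equation for $Y$ can be written as
$$(\mathcal K+\mathcal B^\top Y)^\top(\mathcal K+\mathcal B^\top Y)=Y\mathcal B\mathcal B^\top Y-\mathcal A^\top Y-Y\mathcal A .$$
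Since $\gamma\geq c$, this implies
$$|\mathcal K|\le C\gamma . \tag{21}$$
In particular, $\mathcal F=\mathcal A+\mathcal B\mathcal K-\alpha I$ satisfies $|\mathcal F|\le C_1\gamma$ for some constant $C_1$.

*The cube root.* Let $\xi$ be a unit eigenvector of $L$ for $\lambda_2$, and put $z=\xi\otimes v$. For each $i$, the blocks $-K_{ij}$ with $j\in\mathscr N_i$ form a submatrix of $\mathcal K$. Hence
$$|\mathcal Kz|^2\le|\mathcal K|^2\sum_i\sum_{j\in\mathscr N_i}(\xi_i-\xi_j)^2=2\lambda_2|\mathcal K|^2 .$$
Start the network at $x_0=\mathcal Fz=\mathcal B\mathcal Kz$. Then $|x_0|\le C\gamma\sqrt{\lambda_2}$, whereas
$$\int_0^\infty e^{-\alpha t}\zeta(t)\,dt=\Big[(\Pi\otimes E)e^{\mathcal Ft}z\Big]_0^\infty=-z .$$
By (20), $1\le C\sqrt\gamma\,|x_0|\le C\gamma^{3/2}\sqrt{\lambda_2}$. This is the first bound.

*The diameter.* We may assume that $\gamma\le N$ and that $D\ge C_2\nu$ for a large constant $C_2$, since otherwise the claim is immediate.

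Take nodes $i,j$ at distance $D$, and put $q=\lfloor D/2\rfloor$. Let $\xi$ now be the indicator of the ball of radius $q$ about $i$, and start the network at $x_0=\xi\otimes v$. The vector $\mathcal Fx_0$ is supported on the endpoints of edges leaving the ball, and $\mathcal F$ couples only neighbors. Thus the $i$-th and $j$-th blocks of $\mathcal F^kx_0$ vanish for $1\le k<q$.

At time $t=q/(e^2C_1\gamma)$, the remaining terms of the exponential series satisfy
$$\sum_{k\ge q}\frac{t^k|\mathcal F^kx_0|}{k!}\le\sqrt N\sum_{k\ge q}e^{-k}\le2\sqrt Ne^{-q}.$$
For $C_2$ large, this gives $|\zeta_i(t)-\zeta_j(t)|\ge\frac12e^{t\operatorname{Re}\alpha}$. Comparison with (20) yields $t\le C\nu$, that is, $\gamma\ge cD/\nu$. ∎

**Remark 11.** On the line graph, which is the example of [1], $D$ is of order $\sqrt\kappa$. Hence Theorem 8 is optimal up to logarithms even for maximum degree two.

The proof also covers common gains. In that case $|\mathcal K|=\lambda_N|K|$. Since $A+\lambda_2BK$ must be Hurwitz, continuity of eigenvalues forces $\lambda_2|K|\ge c$. By (21), a common gain therefore has $\gamma\ge c\kappa$ for every exponentially unstable agent.

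## VI. An Extremal Example

In this section, we show that the cube root in Theorem 10 is attained up to a constant factor. We use the existence of expanders [14]: there is an absolute constant $\eta>0$, and there are arbitrarily large graphs $X$ of maximum degree at most three, with $\lambda_2(X)\ge\eta$.

Given such a graph, choose $h$ with $2^h\le|X|<2^{h+1}$. Form $\mathscr G$ by joining one node $o$ of $X$ to the top of a complete binary tree with $2^h$ leaves. The maximum degree is at most four, so $2\le\lambda_N\le8$. Testing with the indicator of $X$ gives $\lambda_2\le2^{1-h}$, and hence $\kappa\ge2^h$.

**Theorem 12.** *On each of these graphs, there is a law (3) that reaches consensus and satisfies $J\le C\kappa^{1/3}V(x_0)$ for all $x_0$.*

*Consequently, fix $(A,B,Q,R)$ such that $A$ has an eigenvalue with positive real part. On this family, the infimum of $\max_{|x_0|\le1}J$ over the laws (3) that reach consensus is $\Theta(\kappa^{1/3})$. Over those with a common gain, it is $\Theta(\kappa)$.*

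*Proof.* Put $\beta=2^{h/3}\le\kappa^{1/3}$. On $X$, use $\dot y_X=-(\beta/\eta)L_Xy_X$. Number the levels of the binary tree from $0$ at the leaves to $h$ at the top. On level $j$, use (6) with the rate
$$r_j=16\big(2^{j/4}+\beta\,2^{-2(h-j)/5}\big).$$
Summing geometric series shows that (7) holds and that
$$\sum_j2^{-j}r_j^3\le C,\qquad \sum_j\big(r_j+2^j/r_j^2\big)\le C\beta . \tag{22}$$
Also, $r_j\le r_{j+1}\le2r_j$.

Suppose the subtree of a node on level $i$ is initially at rest and is driven by a signal with $|g(t)|\le e^{-bt}$, where $b\ge1$. Then $\|g\|^2\le1/b$, and $|\hat g|\le2/b$ on the line $\operatorname{Re}s=-1/2$. By (8), the top node of the subtree costs at most $2r_i^2/b$. Each of its $2^{i-j}$ descendants on level $j<i$ costs at most
$$\frac4{b^2}\cdot\frac1{2\pi}\int_{-\infty}^\infty\frac{2r_j^2}{1+\omega^2/r_{j+1}^2}\,d\omega\le\frac{8r_j^3}{b^2}.$$
By (22), the whole subtree costs at most
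$$C\big(r_i^2/b+2^i/b^2\big). \tag{23}$$

First let $y(0)$ be a unit vector supported on $X$. The cost within $X$ is at most $6\beta/\eta$. Moreover, $y_o=\bar y+g$, where the constant $\bar y$ satisfies $\bar y^2\le2^{-h}$ and $|g(t)|\le e^{-\beta t}$. By (23), the response of the tree to $g$ costs at most $C\beta$. Writing $1=(1-e^{-t})+e^{-t}$ and using (9) and (23), its response to $\bar y$ costs at most $C2^h\bar y^2\le C$.

Next, a unit initial value at a node on level $i$ decays as $e^{-r_it}$. By (23), it costs at most $\rho_i=C(r_i+2^i/r_i^2)$ in total. Nodes on the same level have disjoint subtrees. For an initial state on the tree with level components $y^{(i)}(0)$, we therefore have
$$\|\dot y\|\le\sum_i\sqrt{\rho_i}\,|y^{(i)}(0)|\le\Big(\sum_i\rho_i\Big)^{1/2}|y(0)|\le C\sqrt\beta\,|y(0)| .$$

Combining the two cases gives $H\le C\beta\,\Pi$, and Lemma 3 proves the first claim. Since $\lambda_N\le8$, one matrix $P$ serves the entire family. The remaining claims follow from Theorem 10 and Remarks 2 and 11. ∎

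## VII. Conclusion

We have examined how far the suboptimal design of [1] can be improved by static diffusive feedback on the same graph. For a given initial state, the factor of order $\kappa$ can always be replaced by $\sqrt\kappa$ times a power of $\log N$, and no smaller power of $\kappa$ works on all graphs. On trees, one law achieves this for all initial states. For exponentially unstable agents on graphs of bounded degree, the worst-case cost is at least of order $\kappa^{1/3}$, and this order is attained. It remains open whether the deterministic guarantee of Theorem 8 extends to every connected graph.
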